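\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\begin{document}

\title{On Singleton Congestion Games in Which\\ Resilience Against Collusion Is Compatible\\ with Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Resilience Against Collusion and Efficiency}
\institute{}
\maketitle

\begin{abstract}
We consider singleton congestion games with unweighted agents, arbitrary
access restrictions and strictly increasing cost functions, in which the
agents are partitioned into coalitions. Caskurlu, Ekici and Kizilkaya proved
that if the resources are identical, then some outcome is at once a Nash
equilibrium, Pareto efficient and a partition equilibrium. We determine exactly
the families of cost functions that give this guarantee in every game. They
are the families that behave at equilibrium, up to a monotone rescaling, like
the equal sharing of fixed prizes. For these families, one minimum-cost flow
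computation finds the outcome. Every other family yields a game in which no
partition equilibrium is Pareto efficient. The characterization extends to
agent-specific tolls, and in particular gives the guarantee for arbitrary
agent-specific linear costs without constant terms. Finally, we construct a
game without access restrictions in which no partition equilibrium is Pareto
efficient, which answers an open question of the same authors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Congestion games describe agents who share resources and suffer from each
other's presence. In a \emph{singleton congestion game} (SCG), every agent picks
one of the resources accessible to her, and pays an increasing function of the
number of agents who pick it. These games have outcomes that withstand all
individual deviations \cite{Rosenthal}, and even all joint deviations that
benefit every participant \cite{HL}. A \emph{weakly improving} deviation, which
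benefits one participant and harms none, is harder to withstand. With three
agents and two identical resources, every outcome admits one. Feldman and
Tennenholtz \cite{FT} therefore proposed to fix a partition of the agents, and to
allow only its members to act as coalitions.

Does resilience against such collusion force society to accept an inefficient
outcome? Caskurlu, Ekici and Kizilkaya \cite{CEK} showed that it does not when
all resources are identical. They also found three cost functions for which it
does, if the outcome must be a Nash equilibrium as well \cite{CEK19}. These
results left open where the boundary lies, and whether the conflict is caused by
the Nash requirement. We answer both questions.

The boundary is best explained by an example. Suppose that the users of each
resource split a fixed prize equally. As long as all resources are in use, the
total payoff is constant, so nobody can gain unless somebody loses. Our
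\emph{sharing property} (Definition~\ref{def:sharing}) is a local and ordinal
version of this situation. At each cost level, it must be possible to convert
costs into positive utilities so that each resource generates its largest total
utility at every load that it can carry in an equilibrium of that level.

The proof rests on a duality. If no such conversion exists, then the cost
functions contain a cyclic exchange that we call a \emph{cascade}. We turn an
arbitrary cascade into a game in which the coalitions push the loads to exactly
the configuration at which this exchange is a Pareto improvement.

\paragraph{Our Results.} Throughout, agents are unweighted and cost functions
are strictly increasing. As in \cite{CEK}, we consider three axioms on an outcome.

\begin{description}
\item[(A1)] No single agent has an improving deviation
(\textbf{Nash equilibrium}).
\item[(A2)] The set of all agents has no weakly improving deviation
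(\textbf{Pareto efficiency}).
\item[(A3)] No coalition of the given partition has a weakly improving deviation
(\textbf{partition equilibrium}).
\end{description}

Our main result (Theorem~\ref{thm:main}) is a dichotomy for families of cost
functions. If a family has the sharing property, then every SCG built from it
has, for every partition, an outcome satisfying \textbf{A1}, \textbf{A2} and
\textbf{A3}. This outcome is also a strong equilibrium, and it is the solution of
a minimum-cost flow problem. If the family lacks the property, then for some SCG
built from it and some partition, even \textbf{A2} and \textbf{A3} are
incompatible. The dichotomy extends to games in which agents also pay
agent-specific tolls; there the property is required of the family together with
all its additive shifts.

On the positive side, the guarantee of \cite{CEK} extends from identical
resources to resources with arbitrary speeds. It even extends to games in which
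agent $j$ pays $w_{ji}x$ on resource $i$ at load $x$, for arbitrary $w_{ji}>0$
(Corollary~\ref{cor:pos}). On the negative side, it already fails for the two
functions $x$ and $x+1$. Among families of positive functions that are closed
under rescaling costs and multiplying loads by integers, it holds only for the
monomials of one fixed degree (Corollary~\ref{cor:neg}).

The games that prove the negative half of the dichotomy use access restrictions.
An SCG without such restrictions is called a \emph{resource selection game}
(RSG), and \cite{CEK} asks whether \textbf{A2} and \textbf{A3} are always
compatible in RSGs. We show that they are not (Theorem~\ref{thm:rsg}).

\paragraph{Related Work:} Anshelevich, Caskurlu and Hate \cite{ACH} proved that
\textbf{A1} and \textbf{A3} are compatible in every RSG. We borrow their
distinction between resources that do and do not attain a given cost level.
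Coalitions that minimize the sum of their members' convex costs were studied in
\cite{HTW} and, in a polymatroid setting, in \cite{HKP}. After a steep monotone
rescaling of the costs, the existence theorem of \cite{HKP} gives \textbf{A1} and
\textbf{A3} in every SCG without tolls, so we do not regard that combination as
new. The difficulty lies in adding \textbf{A2}.

Our selection rule minimizes Rosenthal's potential \cite{Rosenthal}, which is a
flow problem as in \cite{FPT}. One of its tie-breaking criteria spreads each
coalition evenly over the resources. This idea comes from \cite{CEK}, and its
quadratic form appears in \cite{FKS}. The last two steps in the proof of
Theorem~\ref{thm:rsg} adapt the example of \cite{CEK19}. That example assumes
\textbf{A1}, and our task is to exclude all the partition equilibria that violate
it.

With agent-specific costs, singleton games have Nash equilibria \cite{M96} and
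strong equilibria \cite{KLW}. Pareto-optimal Nash equilibria of such games are
computed in \cite{HS}, and the linear case has a potential \cite{GMT}. These
results do not involve a partition into coalitions. Milchtaich \cite{M04} showed
that in nonatomic games with fixed cost components, equilibria are always socially
optimal only when costs grow logarithmically. This is the closest precedent that
we know for the sharing property. Characterizations of the cost functions that
guarantee Nash equilibria are known for weighted congestion games \cite{HK}.

\bigskip

Section~\ref{sec:model} sets up the model and states three lemmas.
Section~\ref{sec:main} proves the dichotomy and discusses its consequences.
Section~\ref{sec:rsg} treats RSGs.

\section{The Model and the Preliminaries}
\label{sec:model}

A \emph{cost function} is a strictly increasing map
$f:\{1,2,\dots\}\to\mathbb{R}$. An SCG consists of:
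\begin{itemize}
\item[--] a set $N$ of $n$ agents and a finite set $M$ of resources;
\item[--] a nonempty set $M_j\subseteq M$ of accessible resources for each agent
$j$;
\item[--] a cost function $f_i$ for each resource $i$.
\end{itemize}
An SCG \emph{with tolls} also specifies a real number $t_{ji}$ for each $j\in N$
and $i\in M_j$. Unless tolls are mentioned, they are zero. A game is \emph{built
from} a family $\mathcal F$ if every $f_i$ belongs to $\mathcal F$. Different
resources may have the same cost function.

An \emph{allocation} $a$ assigns to each agent $j$ a resource $a(j)\in M_j$. We
write $a_i$ for the set of users of $i$, and call $|a_i|$ its \emph{load}. Agent
$j$ pays
\[
p_j(a)=f_{a(j)}\big(|a_{a(j)}|\big)+t_{j,a(j)} .
\]
A coalition $c\subseteq N$ \emph{blocks} $a$ \emph{via} an allocation $b$ if $b$
agrees with $a$ outside $c$, and $p_j(b)\le p_j(a)$ for all $j\in c$, with at
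least one strict inequality. Given a partition $C$ of $N$, axioms \textbf{A1},
\textbf{A2} and \textbf{A3} say that $a$ is not blocked by a singleton, by $N$,
and by a member of $C$, respectively. An allocation is a \emph{strong equilibrium}
if no coalition blocks it with all inequalities strict.

\medskip

Fix a level $\alpha\in\mathbb R$ and a cost function $f$.
\begin{itemize}
\item[--] The \emph{quota} of $f$ is the integer $q\ge1$ with
$f(q)\le\alpha<f(q+1)$, if there is one.
\item[--] The function $f$ is \emph{tied} if it has a quota $q$ and
$f(q)=\alpha$.
\item[--] A load $x\ge1$ is \emph{balanced} for $f$ if
$f(x)\le\alpha\le f(x+1)$.
\end{itemize}
Thus the balanced loads are the quota $q$ and, if $f$ is tied and $q\ge2$, also
$q-1$. A function without a quota has no balanced load.

\begin{definition}\label{def:sharing}
A \emph{scale} at level $\alpha$ for a family $\mathcal G$ is a strictly
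decreasing function $u:\mathbb R\to(0,\infty)$ such that
\begin{equation}\label{eq:scale}
y\,u(f(y))\;\le\;x\,u(f(x))
\end{equation}
whenever $f\in\mathcal G$, the load $x$ is balanced for $f$, and
$f(y)\le\alpha$. A family has the \emph{sharing property} if each of its finite
subfamilies has a scale at every level.
\end{definition}

\begin{definition}\label{def:cascade}
A \emph{cascade} at level $\alpha$ consists of cost functions
$g_0,g_1,\dots,g_k$, where $k\ge1$, with quotas $q_0,q_1,\dots,q_k\ge2$, and of
integers $1\le y_s<q_s$ for $s=1,\dots,k$. The functions $g_0$ and $g_1$ are tied
and the others are not. Moreover,
\begin{equation}\label{eq:costs}
g_s(y_s)\le g_{s+1}(q_{s+1})\quad(1\le s<k),\qquad g_k(y_k)\le g_0(q_0-1),
\end{equation}
\begin{equation}\label{eq:product}
\prod_{s=1}^k\frac{q_s}{y_s}\;\le\;\frac{q_0}{q_0-1},
\end{equation}
and at least one inequality in \eqref{eq:costs} or \eqref{eq:product} is strict.
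\end{definition}

A cascade describes an exchange. Agents who pay $\alpha$ move from resources of
type $g_1$ to resources of type $g_0$. The users of type $g_2$ take the vacated
resources at the lighter load $y_1$, the users of type $g_3$ follow them, and so
on. The former users of type $g_0$ come last. By \eqref{eq:costs} nobody loses,
and by \eqref{eq:product} there is room for everybody.

\begin{example}\label{ex:first}
The functions $f(x)=-r/x$ with $r>0$ describe the equal sharing of prizes. Taking
$u(v)=-v$ on the relevant values makes both sides of \eqref{eq:scale} equal to
$r$. In contrast, $g_1(x)=x$ and $g_0(x)=x+1$ form a cascade at level $3$, with
$k=1$, $q_1=3$, $y_1=2$ and $q_0=2$.\hfill$\Diamond$
\end{example}

The first lemma says that cascades are the only obstruction to scales. The proofs
of all three lemmas of this section are in the Appendix.

\begin{lemma}\label{lem:dual}
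A finite family has a scale at level $\alpha$ if and only if it contains no
cascade at level $\alpha$.
\end{lemma}

We now describe the outcome that we select. Given a game with tolls and a
partition $C$, set $f_i(0)=0$ as a notational convention, and let
\begin{align*}
\Phi_1(a)&=\sum_{i\in M}\sum_{x=1}^{|a_i|}f_i(x)+\sum_{j\in N}t_{j,a(j)},
&\Phi_2(a)&=-\big|\{i: a_i\ne\emptyset\}\big|,\\
\Phi_3(a)&=\sum_{c\in C}\sum_{i\in M}|c\cap a_i|^2,
&\Phi_4(a)&=\sum_{i\in M}f_i(|a_i|).
\end{align*}
An allocation is \emph{$C$-optimal} if it minimizes
$(\Phi_1,\Phi_2,\Phi_3,\Phi_4)$ lexicographically.

\begin{lemma}\label{lem:prices}
(a) A $C$-optimal allocation can be found by one minimum-cost flow computation,
with polynomially many additions, subtractions and comparisons.

\noindent(b) If $a$ is $C$-optimal, then there are \emph{prices}
$(\lambda_i)_{i\in M}$ such that
\begin{itemize}
\item[--] $\lambda_i\le f_i(|a_i|+1)$ for all $i$, and $f_i(|a_i|)\le\lambda_i$
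if $a_i\neq\emptyset$;
\item[--] $\lambda_{a(j)}+t_{j,a(j)}\le\lambda_i+t_{ji}$ for all $j\in N$ and
$i\in M_j$.
\end{itemize}
\end{lemma}

Fix a $C$-optimal allocation $a$ and such prices. Put
\[
h_i=f_i-\lambda_i,\qquad \theta_j=\lambda_{a(j)}+t_{j,a(j)},\qquad
\sigma_{ji}=\lambda_i+t_{ji}-\theta_j\ge0 .
\]
The \emph{reduced cost} of agent $j$ under an allocation $b$ is
\[
r_j(b)=p_j(b)-\theta_j=\sigma_{j,b(j)}+h_{b(j)}\big(|b_{b(j)}|\big).
\]
It represents the same preferences as $p_j$. Note that $\sigma_{j,a(j)}=0$ and
$r_j(a)\le0$. A resource $i$ is \emph{full} under $b$ if $b_i\ne\emptyset$ and
$h_i(|b_i|)=0$.

Suppose that a coalition $c$, not necessarily in $C$, blocks $a$ via $b$. Let
$M^+=\{i:|b_i|>|a_i|\}$. Call $j\in c$ \emph{tight} if $b(j)$ is full under $b$.
A \emph{chain} is a sequence
\[
i_1\to(j_1)\to i_2\to\cdots\to(j_{s-1})\to i_s
\]
of $s\ge2$ distinct resources and of tight agents, with $a(j_\ell)=i_\ell$,
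$b(j_\ell)=i_{\ell+1}$ and $i_s\in M^+$. To \emph{execute} the chain is to start
from $a$ and make only these moves.

\begin{lemma}\label{lem:dev}
(a) Each $i\in M^+$ has $|b_i|=|a_i|+1$ and is full under $b$. Each resource with
$b_i\neq\emptyset$ has $h_i(|b_i|)\le0$.

\noindent(b) If $j$ is tight, then $r_j(a)=r_j(b)=\sigma_{j,b(j)}=0$, and $a(j)$
is full under $a$.

\noindent(c) Executing a chain does not change $\Phi_1$.
\end{lemma}

\section{The Main Result}
\label{sec:main}

This section proves the dichotomy and then illustrates both of its sides. We write
$\mathcal F+\mathbb R$ for the family $\{f+\tau: f\in\mathcal F,\
\tau\in\mathbb R\}$.

\begin{theorem}\label{thm:main}
For every family $\mathcal F$ of strictly increasing cost functions, the following
are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal F$ has the sharing property.
\item[(ii)] $\mathcal F$ contains no cascade.
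\item[(iii)] In every SCG built from $\mathcal F$ and for every partition $C$,
every $C$-optimal allocation satisfies \textbf{A1}, \textbf{A2} and \textbf{A3},
and is a strong equilibrium.
\item[(iv)] In every SCG built from $\mathcal F$ and for every partition $C$, some
allocation satisfies \textbf{A2} and \textbf{A3}.
\end{enumerate}
The same holds for SCGs with tolls, if $\mathcal F$ is replaced by
$\mathcal F+\mathbb R$ in (i) and (ii).
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dual} shows that (i) and (ii) are equivalent, and (iii) clearly
implies (iv). Steps 1--3 show that (i) implies (iii). In these steps, $a$ is a
$C$-optimal allocation and $n_i=|a_i|$. Only Step 3 uses the sharing property.
Step 4 shows that (iv) implies (ii).

\medskip
\noindent\textbf{Step 1: $a$ is a strong equilibrium, and hence satisfies A1.}
Suppose that $c$ blocks $a$ via $b$ and that all members of $c$ gain. By
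Lemma~\ref{lem:dev}(b), no member is tight, so $M^+=\emptyset$ by
Lemma~\ref{lem:dev}(a). Hence no load changes, and $c$ has as many members on each
resource as before. Its total reduced cost therefore changes by
$\sum_{j\in c}\sigma_{j,b(j)}\ge0$, a contradiction.

\medskip
\noindent\textbf{Step 2: $a$ satisfies A3.}
Suppose that $c\in C$ blocks $a$ via $b$, and let $x_i=|c\cap a_i|$. By
Lemma~\ref{lem:dev}(a), no resource in $M^+$ is full under $a$. Divide the
resources that are full under $a$ into the set $M^-$ of those whose load falls and
the set $M^0$ of those whose load is unchanged. The resources that are full under
$b$ are then exactly those in $M^0\cup M^+$.

Draw an arc from $a(j)$ to $b(j)$ for each tight agent $j$, allowing loops. By
Lemma~\ref{lem:dev}(b), all arcs start in $M^-\cup M^0$, and:
\begin{itemize}
\item[--] $i\in M^+$ has in-degree $x_i+1$ and out-degree $0$;
\item[--] $i\in M^0$ has in-degree $x_i$ and out-degree at most $x_i$;
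\item[--] $i\in M^-$ has in-degree $0$ and out-degree at most $x_i$, and
$x_i\ge1$.
\end{itemize}
Starting from each arc that enters $M^+$, follow unused arcs backwards. Such a
walk cannot get stuck in $M^0$, so it reaches $M^-$. After deleting cycles, we
obtain a set $\mathcal P$ of arc-disjoint chains from $M^-$ to $M^+$. Exactly
$x_i+1$ of them end at each $i\in M^+$, and at most $x_i$ start at each
$i\in M^-$.

Consider a chain in $\mathcal P$ from $i$ to $i'$. We claim that
\begin{equation}\label{eq:local}
x_i\le x_{i'}+1,\qquad\text{and}\qquad
h_i(n_i-1)\ge h_{i'}(n_{i'})\ \text{ if }\ x_i=x_{i'}+1\ge2 .
\end{equation}
There is nothing to prove if $x_i=1$, so let $x_i\ge2$ and execute the chain. By
Lemma~\ref{lem:dev}(c), $\Phi_1$ does not change. No resource is emptied, so
$\Phi_2$ does not increase. The change in $\Phi_3$ is $2(x_{i'}+1-x_i)$, which
gives the first inequality. If $x_i=x_{i'}+1$, then $\Phi_1$, $\Phi_2$ and $\Phi_3$
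are all unchanged. Since $h_i(n_i)=h_{i'}(n_{i'}+1)=0$, the change in $\Phi_4$ is
$h_i(n_i-1)-h_{i'}(n_{i'})$, which gives the second inequality.

Below, $i$ and $i'$ denote the two ends of a chain $P$. By \eqref{eq:local},
\[
|M^+|=\sum_{P\in\mathcal P}\frac1{x_{i'}+1}
\le\sum_{P\in\mathcal P}\frac1{x_i}\le|M^-| .
\]
On the other hand, the loads rise by $|M^+|$ in total, and each resource in $M^-$
loses at least one unit. So equality holds throughout. Consequently, each resource
in $M^-$ loses exactly one unit, no load outside $M^-\cup M^+$ changes, every chain
has $x_i=x_{i'}+1$, and exactly $x_i$ chains start at each $i\in M^-$. Omitting
terms whose coefficient is zero, we get
\begin{align*}
\sum_{j\in c}\big(r_j(b)-r_j(a)\big)
&\ge\sum_{i\in M^-}(x_i-1)\,h_i(n_i-1)-\sum_{i'\in M^+}x_{i'}\,h_{i'}(n_{i'})\\
&=\sum_{P\in\mathcal P}\frac{x_i-1}{x_i}\,
\big(h_i(n_i-1)-h_{i'}(n_{i'})\big)\;\ge\;0 ,
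\end{align*}
where the last inequality is \eqref{eq:local}. This contradicts the assumption
that $c$ blocks $a$.

\medskip
\noindent\textbf{Step 3: $a$ satisfies A2.}
Suppose that $N$ blocks $a$ via $b$. We first arrange that $b$ uses only resources
that $a$ uses.

Let $i_0$ be empty under $a$ but not under $b$. Then $i_0$ is full under $b$ and
has a single user $j_1$, who is tight. Let $i_1=a(j_1)$. Executing the chain from
$i_1$ to $i_0$ preserves $\Phi_1$ and fills $i_0$. As $\Phi_2$ cannot decrease, it
must empty $i_1$. So $n_{i_1}=1$ and $h_{i_1}(1)=0$. By Lemma~\ref{lem:dev}(a),
under $b$ the resource $i_1$ is either empty or has a single user $j_2$, who is
tight. In the latter case we continue with $i_2=a(j_2)$ and the chain from $i_2$ to
$i_0$, and so on.

No resource repeats, because $i_0$ is empty under $a$, and the only user of
$i_\ell$ under $a$ is on $i_{\ell-1}$ under $b$. So we reach some $i_s$ that is
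empty under $b$. Modify $b$ by returning $j_1,\dots,j_s$ to their resources under
$a$. Nobody's cost changes, and $i_0$ becomes empty. Repeating this, we may assume
that $b$ uses only resources in $M^*=\{i:n_i\ge1\}$.

\smallskip
\noindent\underline{Games with tolls:} The functions $h_i$ belong to
$\mathcal F+\mathbb R$, so they have a scale $u$ at level $0$. For $i\in M^*$, the
load $n_i$ is balanced for $h_i$ at this level. By Lemma~\ref{lem:dev}(a) and
\eqref{eq:scale},
\[
\sum_{j\in N}u(r_j(b))\le\sum_{i:\,b_i\neq\emptyset}|b_i|\,u(h_i(|b_i|))
\le\sum_{i\in M^*}n_i\,u(h_i(n_i))=\sum_{j\in N}u(r_j(a)).
\]
This is impossible, since $u$ is strictly decreasing and $N$ blocks $a$.

\smallskip
\noindent\underline{Games without tolls:} Here only $\mathcal F$ itself is assumed
to have the sharing property, so we treat one price at a time. Let
$M_\alpha=\{i\in M^*:\lambda_i=\alpha\}$, and let $N_\alpha$ be the set of users of
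$M_\alpha$ under $a$. We show, in decreasing order of $\alpha$, that under $b$ the
users of $M_\alpha$ are exactly $N_\alpha$ and that their costs are unchanged.

By Lemma~\ref{lem:prices}(b), agents in $N_\alpha$ have access only to resources of
price at least $\alpha$. By induction, under $b$ they use no resource of higher
price, so they all use $M_\alpha$. Let $u$ be a scale at level $\alpha$ for the
cost functions of the game. For $i\in M_\alpha$, the load $n_i$ is balanced for
$f_i$, and $f_i(|b_i|)\le\alpha$ if $b_i\ne\emptyset$. Hence
\begin{align*}
\sum_{j\in N_\alpha}u(p_j(a))&\le\sum_{j\in N_\alpha}u(p_j(b))
\le\sum_{i\in M_\alpha,\ b_i\ne\emptyset}|b_i|\,u(f_i(|b_i|))\\
&\le\sum_{i\in M_\alpha}n_i\,u(f_i(n_i))=\sum_{j\in N_\alpha}u(p_j(a)).
\end{align*}
All these inequalities are therefore equalities. The first shows that no cost in
$N_\alpha$ changes. Since $u>0$, the second shows that no other agent uses
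$M_\alpha$. This completes the induction. So nobody gains under $b$, a
contradiction.

\medskip
\noindent\textbf{Step 4: every cascade yields a game in which A2 and A3 are
incompatible.}
It suffices to construct a game without tolls, since a resource with cost function
$f+\tau$ is a resource with cost function $f$ and toll $\tau$ for everybody. Take a
cascade as in Definition~\ref{def:cascade}, and define the integers
\[
Q=q_0q_1\cdots q_k,\qquad m_0=\frac{Q}{q_0},\qquad
m_s=Q\,\frac{y_1\cdots y_{s-1}}{q_1\cdots q_s}\quad(1\le s\le k).
\]
They satisfy
\begin{equation}\label{eq:counts}
m_0q_0=m_1q_1=Q,\qquad m_{s+1}q_{s+1}=m_sy_s\ \ (1\le s<k),\qquad
m_0(q_0-1)\le m_ky_k .
\end{equation}
The last inequality is equivalent to \eqref{eq:product}, and is strict if
\eqref{eq:product} is. Let
\[
L=m_0(q_0-1)+\sum_{s=1}^km_sq_s,\qquad D=Q+q_0(L+1)-L ,
\]
so that $L\ge Q$ and $D\ge Q$. Each resource of the game has a \emph{nominal} load.
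The resources are:
\begin{itemize}
\item[--] $m_0$ \emph{targets}, with cost function $g_0$ and nominal load $q_0-1$;
\item[--] for $s=1,\dots,k$, $m_s$ resources of \emph{stage} $s$, with cost
function $g_s$ and nominal load $q_s$;
\item[--] $D$ \emph{depots}, with cost function $g_0$ and nominal load $q_0$.
\end{itemize}
The agents are:
\begin{itemize}
\item[--] $q_0-1$ \emph{anchors} for each depot, who have access only to that
depot;
\item[--] $q_1$ \emph{shuttles} for each resource of stage $1$, so $Q$ in total,
each with access to that resource and to one depot, which is different for
different shuttles;
\item[--] $q_0-1$ \emph{teams} of $L+1$ agents each, who have access to all
resources;
\item[--] $L+1$ \emph{loners}, who have access to all resources except the targets.
\end{itemize}
Each team is a coalition. Each shuttle forms a coalition with one anchor of her
depot. All other coalitions are singletons. The number of agents is
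$D(q_0-1)+Q+q_0(L+1)=L+Dq_0$, which is the sum of the nominal loads.

\smallskip
\noindent\underline{Every partition equilibrium has the nominal loads:} It suffices
to show that no resource is below its nominal load. An agent on a depot who is not
an anchor pays at least $\alpha$. On the other resources, at most $L$ agents pay
less than $\alpha$. So some loner, and some member of each team, pays at least
$\alpha$. Suppose that resource $i$ is below its nominal load.
\begin{itemize}
\item[--] Let $i$ have stage $s\ge2$. A loner who pays at least $\alpha$ moves to
$i$ and pays at most $g_s(q_s)<\alpha$.
\item[--] Let $i$ be a target. It has at most $q_0-2$ users, so some team is absent
from it. A member of this team who pays at least $\alpha$ moves to $i$ and pays
less. No teammate is harmed.
\item[--] Let $i$ have stage $1$. One of its $q_1$ shuttles is on her depot, where
she pays at least $\alpha$. She moves to $i$ and pays at most $\alpha$, and the
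anchor in her coalition gains.
\item[--] Let $i$ be a depot. Then only anchors use it, and a newcomer pays
$\alpha$. Some resource $i'$ is above its nominal load. If $i'$ is a target, then
it has at least $q_0$ users, who pay at least $\alpha$, and two of them are
teammates. One moves to $i$, and the other gains. If $i'$ is not a target, then its
users pay more than $\alpha$. The anchors and shuttles with access to $i'$ do not
outnumber its nominal load, so a loner or a team member uses $i'$. She gains by
moving to $i$, and no member of her coalition is harmed.
\end{itemize}
In each case, a coalition of the partition blocks.

\smallskip
\noindent\underline{No allocation with the nominal loads is Pareto efficient:}
Apart from the anchors, $Q+D$ agents use stage $1$ or a depot, and they all pay
$\alpha$. They include all shuttles. Only $L-Q$ agents use the other resources, so
they also include at least $Q$ team members. Reassign the agents as follows.
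\begin{itemize}
\item[--] Of these $Q+D$ agents, send each shuttle to her depot, and send $Q$ team
members to the targets, $q_0$ to each. Send the other $D-Q$ to the remaining
depots, one to each. All of them, and all anchors, still pay $\alpha$.
\item[--] For $1\le s<k$, send the former users of stage $s+1$ to stage $s$, with
$y_s$ on each resource.
\item[--] Send the former users of the targets to stage $k$, with at most $y_k$ on
each resource.
\end{itemize}
The numbers fit by \eqref{eq:counts}, and all access restrictions are respected. By
\eqref{eq:costs}, nobody loses, and somebody gains if an inequality in
\eqref{eq:costs} is strict. Otherwise \eqref{eq:product} is strict, so some
resource of stage $k$ has load below $y_k$. Move one team member from a target to
this resource. She then pays at most $g_k(y_k)<\alpha$, and still nobody pays more
than in the original allocation.

Hence no partition equilibrium of this game is Pareto efficient.\qed
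\end{proof}

The $C$-optimal allocation does not depend on the scales, which are needed only to
certify its efficiency. So the algorithm of Lemma~\ref{lem:prices}(a) applies to
every family on the positive side of the dichotomy. Here are three such cases.

\begin{corollary}\label{cor:pos}
In each of the following classes of games, for all access sets and every
partition, some strong equilibrium satisfies \textbf{A1}, \textbf{A2} and
\textbf{A3}.
\begin{enumerate}
\item[(a)] SCGs with $f_i(x)=\varphi(x/s_i)$, for one strictly increasing
$\varphi:(0,\infty)\to\mathbb R$ and arbitrary speeds $s_i>0$.
\item[(b)] SCGs in which $f_i(x)=f_{i'}(y)$ with $x,y\ge2$ implies $x=y$ and
$f_i(x-1)=f_{i'}(x-1)$.
\item[(c)] Games in which agent $j$ pays $w_{ji}x$ on resource $i$ at load $x$, for
arbitrary $w_{ji}>0$.
\end{enumerate}
It can be computed in polynomial time if the cost values in (a) and (b), or the
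slopes in (c), are given as rational numbers.
\end{corollary}

\begin{proof}
(a) At any level, \eqref{eq:scale} involves only finitely many cost values. Set
$u(\varphi(z))=1/z$ on them and extend $u$ to a positive, strictly decreasing
function. For $f=f_i$, both sides of \eqref{eq:scale} equal $s_i$.

(b) A cascade would have $q_1=q_0$ and $g_1(q_1-1)=g_0(q_0-1)$. Then
\eqref{eq:product} forces $k=1$ and $y_1=q_1-1$, so no inequality is strict.

(c) Taking logarithms preserves preferences, and gives the cost function $\ln x$
with tolls $\ln w_{ji}$. The function $u(v)=e^{-v}$ is a scale for all shifts of
$\ln x$ at every level. The algorithm compares only signed sums of polynomially
many logarithms, which amounts to comparing rational numbers of polynomial
length.\qed
\end{proof}

The theorem of \cite{CEK} is a special case of each of the three parts. Part (a)
also covers project games \cite{BGM} with equal weights and arbitrary positive
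rewards. Part (b) covers identical cost functions as well as cost functions with
pairwise disjoint ranges. The next corollary shows that there is little room to go
further.

\begin{corollary}\label{cor:neg}
(a) Suppose that $f(x)=g(y)$ with $x\ge y\ge2$ and $f(x-1)\le g(y-1)$, and that
$x>y$ or $f(x-1)<g(y-1)$. Then for some SCG built from $\{f,g\}$ and some
partition, no partition equilibrium is Pareto efficient.

\noindent(b) Let $\mathcal F$ be a nonempty family of positive cost functions that
contains $x\mapsto\mu f(\ell x)$ for all $f\in\mathcal F$, all $\mu>0$ and all
integers $\ell\ge1$. The statements of Theorem~\ref{thm:main} (without tolls) hold
for $\mathcal F$ if and only if $\mathcal F=\{\mu x^d:\mu>0\}$ for a single $d>0$.
\end{corollary}

\begin{proof}
(a) The functions $g_1=f$ and $g_0=g$ form a cascade with $k=1$ and $y_1=x-1$.

(b) Sufficiency follows from Corollary~\ref{cor:pos}(a). For necessity, take
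$f,g\in\mathcal F$ and $x\ge2$, and rescale $g$ so that $g(x)=f(x)$. By (a), we
have $g(x-1)=f(x-1)$. Hence all members of $\mathcal F$ are proportional. The
member with $f(1)=1$ therefore satisfies $f(\ell x)=f(\ell)f(x)$. If
$2^s\le x^\ell<2^{s+1}$, then $f(2)^s\le f(x)^\ell<f(2)^{s+1}$. Letting $\ell$ grow
gives $f(x)=x^d$ with $d=\log_2f(2)$.\qed
\end{proof}

The games of Step 4 are large because they must handle every cascade and every
partition equilibrium. For the cascade of Example~\ref{ex:first}, the conflict
among the three axioms is visible with eight agents.

\begin{example}
Resource $1$ has cost function $x$, and resources $2,3,4$ have cost function $x+1$.
For $i=1,2,3$, an anchor has access only to resource $i$. For $i=2,3$, a shuttle
has access to resources $1$ and $i$, and forms a coalition with the anchor of $i$.
A team of three agents has access to everything, and the anchor of resource $1$ is
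a singleton coalition. The quotas at level $3$ are $3,2,2,2$.

A resource above its quota would have a team member on it, and she would gain by
moving. So in a Nash equilibrium, one resource is one below its quota and the
others are at their quotas. If that resource is $1$, then a shuttle and her anchor
block. If it is $2$ or $3$, then the team blocks by sending there one of its two
members on resource $4$. If it is $4$, then move its user to resource $1$, the other
two team members to resource $4$, and the shuttles to resources $2$ and $3$. Nobody
loses, and the anchor of resource $1$ gains.\hfill$\Diamond$
\end{example}

The following example shows that the sharing property also holds outside parts (a)
and (b) of Corollary~\ref{cor:pos}, and that it is sensitive to how the ties fall.

\begin{example}
The family $\{x,x^2\}$ has the sharing property. By the proof of
Corollary~\ref{cor:pos}(b), a cascade needs $g_0\ne g_1$. So its level is $\ell^2$
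for an integer $\ell\ge2$, and $k=1$ because both functions are tied. If
$g_1(x)=x^2$, then $q_1/y_1\ge\ell/(\ell-1)>\ell^2/(\ell^2-1)$. If $g_1(x)=x$, then
$y_1\le(\ell-1)^2$, and so $q_1/y_1>\ell/(\ell-1)$. In both cases
\eqref{eq:product} fails. In contrast, Corollary~\ref{cor:neg}(a) applies to the
family $\{x^2,2x\}$ with $x=y=2$.\hfill$\Diamond$
\end{example}

\section{Resource Selection Games}
\label{sec:rsg}

Step 4 controls the loads through access restrictions, so it does not settle the
question of \cite{CEK} about RSGs. A further difficulty arises in RSGs. A coalition
with a member on every resource harms one of its own members whenever it raises a
load, and this can stabilize very uneven allocations. We overcome this by making
the large coalitions slightly too small to be present everywhere.

\begin{theorem}\label{thm:rsg}
There is an RSG with strictly increasing convex cost functions, $3353$ agents and
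$692$ resources, together with a partition of the agents, in which no partition
equilibrium is Pareto efficient.
\end{theorem}

\begin{proof}
There are four kinds of resources, with the following quotas $q$ at level $50$.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cccccc}
\toprule
kind & copies & $q$ & $f(x)$ for $x<q$ & $f(q)$ & $f(q+\ell)$ for $\ell\ge1$\\
\midrule
A & $600$ & $5$ & $30+x$ & $50$ & $50+\ell$\\
B & $49$ & $6$ & $30+x$ & $50$ & $50+\ell$\\
X & $1$ & $25$ & $x$ & $40$ & $50+\ell$\\
U & $42$ & $2$ & $x$ & $2$ & $50+\ell$\\
\bottomrule
\end{tabular}
\end{center}
Replacing each cost $v$ by $2^v$ makes the functions convex without changing any
preference, so we may work with the table. The partition consists of four
\emph{teams} of $690$ agents each, and of $593$ singletons, called \emph{loners}.
The quotas add up to $3403=n+50$.

Suppose that $a$ is a Pareto efficient partition equilibrium. Call a resource
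\emph{low} if its load is below its quota, and \emph{overloaded} if it is above.
The \emph{shortfall} is the total amount by which the low resources miss their
quotas. It equals $50$ plus the total excess on the overloaded resources. In
particular, some resource is low, and a newcomer pays at most $50$ there. Hence no
loner uses an overloaded resource.

\medskip
\noindent\textbf{Step 1: if at most $51$ A-resources are low, then all resources of
kinds A, B, X and U have loads at least $4$, $5$, $25$ and $2$, respectively.}
At most
\[
4\cdot51+5\cdot49+25+2\cdot42=558<593
\]
agents pay less than $50$. So some loner pays at least $50$, and she would move to
any resource that violates these bounds.

It follows that some A-resource is low. Otherwise the bounds would hold, and the
shortfall would be at most $49$.

\medskip
\noindent\textbf{Step 2: at most one U-resource has load $3$.}
Suppose that two do, so that their six users pay $51$. Let $i$ be a low A-resource.
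If $i$ is empty, then moving one of the six to $i$ is a Pareto improvement.
Otherwise, move all six to $i$, where they still pay $51$. Move the at most four
users of $i$ to the two U-resources, at most two to each. Their cost falls from at
least $31$ to at most $2$, which is again a Pareto improvement.

\medskip
\noindent\textbf{Step 3: the shortfall is $50$ or $51$, and only a U-resource can
be overloaded.}
Let $O$ be the set of overloaded resources. Call a team \emph{exposed} if one of
its members pays more than $51$, or if two of its members share a resource in $O$.

A newcomer to a resource outside $O$ pays at most $51$. So an exposed team is
present on every resource outside $O$, as it would otherwise block by sending one
of those members there. It therefore has at most $690-(692-|O|)=|O|-2$ members on
$O$. A team that is not exposed has at most $|O|$ members on $O$. Thus, if some
team is exposed, then the total load on $O$ is at most $4|O|-2$. But by Step 2, all
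resources in $O$ have load at least $4$, except for at most one of load $3$. So the
total load on $O$ is at least $4|O|-1$, and no team is exposed.

Hence each resource in $O$ has load at most $4$ and cost $51$, which means that it
is a U-resource with load $3$. By Step 2 there is at most one, and the claim
follows.

Now Step 1 applies. The X-resource has load $25$. There are $50$ or $51$ low
resources, and each is an A-resource with load $4$ or a B-resource with load $5$.
The other resources of kinds A and B are at their quotas.

\medskip
\noindent\textbf{Step 4: at least $45$ B-resources are low.}
Otherwise, at least five B-resources are at their quota and at least six
A-resources are low. Choose five and six of them, respectively, and make the
following moves.
\begin{itemize}
\item[--] The $30$ users of the five B-resources go to the six A-resources, five to
each, and still pay $50$.
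\item[--] The $24$ users of the six A-resources go to the X-resource, and pay $24$
instead of $34$.
\item[--] The $25$ users of the X-resource go to the five B-resources, five to
each, and pay $35$ instead of $40$.
\end{itemize}
This is a Pareto improvement.

\medskip
\noindent\textbf{Step 5: some team blocks.}
By Step 4, at most six A-resources are low. So the number $z$ of A-resources at
their quota is at least $594$, which exceeds the number of loners. These resources
therefore hold more than $4z$ team members, and some team $c$ has at least $z+1$
members on them. Two of these members share a resource $i$.

The team $c$ is present on every low resource. Otherwise one of the two moves there
and still pays $50$, while the other gains. Moreover, $c$ has at least two members
on every low B-resource. If it had just one, then she could trade places with the
two members on $i$. They would still pay $50$, she would pay $34$ instead of $35$,
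and no teammate would be harmed. Consequently,
\[
|c|\ge(z+1)+(600-z)+2\cdot45=691,
\]
which contradicts $|c|=690$.\qed
\end{proof}

The exchange in Step 4 is a cascade with $k=2$, since
$\frac65\cdot\frac{25}{24}=\frac54$. By Theorem~\ref{thm:main}, every RSG with the
property in Theorem~\ref{thm:rsg} must contain a cascade among its cost functions.
We do not determine which families with a cascade yield such an RSG.

\begin{thebibliography}{99}

\bibitem{AMO} Ahuja, R.K., Magnanti, T.L., Orlin, J.B.: Network Flows: Theory,
Algorithms, and Applications. Prentice Hall (1993)

\bibitem{ACH} Anshelevich, E., Caskurlu, B., Hate, A.: Partition equilibrium always
exists in resource selection games. Theory of Computing Systems \textbf{53}(1),
73--85 (2013)

\bibitem{BGM} Bil\`o, V., Gourv\`es, L., Monnot, J.: Project games. In: CIAC 2019.
LNCS, vol. 11485, pp. 75--86 (2019)

\bibitem{CEK19} Caskurlu, B., Ekici, \"O., Kizilkaya, F.E.: On existence of
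equilibrium under social coalition structures. arXiv:1910.04648 (2019)

\bibitem{CEK} Caskurlu, B., Ekici, \"O., Kizilkaya, F.E.: On singleton congestion
games with resilience against collusion. arXiv:2011.01791 (2020)

\bibitem{FPT} Fabrikant, A., Papadimitriou, C., Talwar, K.: The complexity of pure
Nash equilibria. In: STOC 2004, pp. 604--612 (2004)

\bibitem{FT} Feldman, M., Tennenholtz, M.: Structured coalitions in resource
selection games. ACM Transactions on Intelligent Systems and Technology
\textbf{1}(1), 1--21 (2010)

\bibitem{FKS} Fotakis, D., Kontogiannis, S., Spirakis, P.: Atomic congestion games
among coalitions. ACM Transactions on Algorithms \textbf{4}(4) (2008)

\bibitem{GMT} Gairing, M., Monien, B., Tiemann, K.: Routing (un-)splittable flow in
games with player-specific affine latency functions. ACM Transactions on Algorithms
\textbf{7}(3) (2011)

\bibitem{HK} Harks, T., Klimm, M.: On the existence of pure Nash equilibria in
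weighted congestion games. Mathematics of Operations Research \textbf{37}(3),
419--436 (2012)

\bibitem{HKP} Harks, T., Klimm, M., Peis, B.: Resource competition on integral
polymatroids. In: WINE 2014, pp. 189--202 (2014)

\bibitem{HTW} Hayrapetyan, A., Tardos, \'E., Wexler, T.: The effect of collusion in
congestion games. In: STOC 2006, pp. 89--98 (2006)

\bibitem{HS} Hoefer, M., Skopalik, A.: On the complexity of Pareto-optimal Nash and
strong equilibria. Theory of Computing Systems \textbf{53}(3), 441--453 (2013)

\bibitem{HL} Holzman, R., Law-Yone, N.: Strong equilibrium in congestion games.
Games and Economic Behavior \textbf{21}(1--2), 85--101 (1997)

\bibitem{KLW} Konishi, H., Le Breton, M., Weber, S.: Equilibria in a model with
partial rivalry. Journal of Economic Theory \textbf{72}(1), 225--237 (1997)

\bibitem{M96} Milchtaich, I.: Congestion games with player-specific payoff
functions. Games and Economic Behavior \textbf{13}(1), 111--124 (1996)

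\bibitem{M04} Milchtaich, I.: Social optimality and cooperation in nonatomic
congestion games. Journal of Economic Theory \textbf{114}(1), 56--87 (2004)

\bibitem{Rosenthal} Rosenthal, R.W.: A class of games possessing pure-strategy Nash
equilibria. International Journal of Game Theory \textbf{2}(1), 65--67 (1973)

\end{thebibliography}

\appendix
\section*{Appendix}

We use the following standard fact \cite{AMO}. If a finite digraph with real arc
lengths has no simple cycle of negative length, then there are numbers $\pi(v)$
such that $\pi(w)-\pi(v)$ is at most the length of the arc, for every arc $v\to w$.

\medskip
\noindent\underline{\textit{Proof of Lemma~\ref{lem:dual}:}}

\begin{proof}
Suppose that the family has both a scale $u$ and a cascade. Since $g_0$ is tied,
$q_0-1$ is balanced for it. Applying \eqref{eq:scale} and \eqref{eq:costs}
alternately gives
\begin{align*}
\frac{q_0}{q_0-1}\,u(\alpha)&\le u(g_0(q_0-1))\le u(g_k(y_k))
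\le\frac{q_k}{y_k}\,u(g_k(q_k))\\
&\le\cdots\le\Big(\prod_{s=1}^k\frac{q_s}{y_s}\Big)u(\alpha)
\le\frac{q_0}{q_0-1}\,u(\alpha).
\end{align*}
One of these inequalities is strict, which is a contradiction.

Conversely, suppose that there is no cascade. Discard the functions that have no
quota, since they impose no constraint. Let $V$ be the finite set consisting of
$\alpha$ and all values at most $\alpha$ of the remaining functions. Fix a small
$\varepsilon>0$. We build a digraph on $V$ in which an arc $v\to w$ of weight $\rho$
stands for the constraint $u(w)\le\rho\,u(v)$. It has:
\begin{itemize}
\item[--] a \emph{down arc} $f(q)\to f(y)$ of weight $q/y$, for each $f$ with quota
$q$ and each $1\le y<q$;
\item[--] a \emph{return arc} $f(q-1)\to\alpha$ of weight $(q-1)/q$, for each tied
$f$ with quota $q\ge2$;
\item[--] an \emph{order arc} $v\to w$ of weight $1-\varepsilon$, for all $v<w$ in
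$V$.
\end{itemize}
A positive solution of these constraints is strictly decreasing on $V$ and
satisfies \eqref{eq:scale}, so it extends to a scale. After taking logarithms, it
suffices to show that no simple cycle has product of weights below $1$.

Suppose that one does. There are finitely many simple cycles and $\varepsilon$ is
small. So the product $\rho$ of the weights of its down and return arcs satisfies
$\rho\le1$, and if $\rho=1$, then the cycle contains an order arc.

The cycle contains a down arc, because all other arcs lead to larger values. Down
arcs have weight above $1$, so it also contains a return arc. Being simple, it
enters $\alpha$ only once, and hence has exactly one return arc. Let $g_0$ be the
function of this arc. The arc leaving $\alpha$ is a down arc of a tied function
$g_1$. The later down arcs start below $\alpha$, so their functions
$g_2,\dots,g_k$ are not tied. All remaining arcs are order arcs, which gives
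\eqref{eq:costs}, with a strict inequality if an order arc is present. Finally,
$\rho\le1$ is \eqref{eq:product}. So we have found a cascade, a contradiction.\qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma~\ref{lem:prices}:}}

\begin{proof}
(a) Build a network with a source, a sink, and one node for each agent, each pair
$(c,i)\in C\times M$ and each resource. All arcs have capacity $1$, and their costs
lie in $\mathbb R^4$, ordered lexicographically.
\begin{itemize}
\item[--] The source is joined to each agent at cost $0$.
\item[--] Agent $j\in c$ is joined to $(c,i)$ at cost $(t_{ji},0,0,0)$, for each
$i\in M_j$.
\item[--] Node $(c,i)$ is joined to $i$ by $n$ arcs, of which the $x$-th costs
$(0,0,2x-1,0)$.
\item[--] Resource $i$ is joined to the sink by $n$ arcs, of which the $x$-th costs
$(f_i(x),-\delta_x,0,f_i(x)-f_i(x-1))$. Here $\delta_1=1$, and $\delta_x=0$ for
$x\ge2$.
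\end{itemize}
Within each bundle of parallel arcs, the costs increase with $x$. So an integral
flow of value $n$ defines an allocation $a$, and the cheapest flow that defines $a$
costs $(\Phi_1(a),\dots,\Phi_4(a))$. The network is acyclic. The successive
shortest path algorithm \cite{AMO} finds an optimal flow with $n$ Bellman--Ford
computations, which only add, subtract and compare costs.

(b) Build a digraph on $M$ and one extra node $o$. It has an arc $a(j)\to i$ of
length $t_{ji}-t_{j,a(j)}$ for each agent $j$ and each $i\in M_j\setminus\{a(j)\}$.
It has an arc $i\to o$ of length $f_i(|a_i|+1)$ for each $i$, and an arc $o\to i$
of length $-f_i(|a_i|)$ if $a_i\neq\emptyset$.

Each cycle $o\to i\to o$ has positive length. Along any other simple cycle, moving
the corresponding agents changes $\Phi_1$ by the length of the cycle. Since $a$
minimizes $\Phi_1$, no simple cycle has negative length. Take numbers $\pi$ as
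above, with $\pi(o)=0$. The inequalities for the three kinds of arcs say exactly
that $\lambda_i=-\pi(i)$ are prices.\qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma~\ref{lem:dev}:}}

\begin{proof}
(a) If $i\in M^+$, then some $j\in c$ uses $i$ under $b$. Hence
\[
0\le h_i(|a_i|+1)\le h_i(|b_i|)\le r_j(b)\le r_j(a)\le0 .
\]
So $h_i(|b_i|)=0$, and $|b_i|=|a_i|+1$ because $h_i$ is strictly increasing. If
$1\le|b_i|\le|a_i|$, then $h_i(|b_i|)\le h_i(|a_i|)\le0$.

(b) For a tight agent $j$ we have
\[
0\le\sigma_{j,b(j)}=r_j(b)\le r_j(a)=h_{a(j)}\big(|a_{a(j)}|\big)\le0 ,
\]
so all these quantities are zero.

(c) Only the loads of $i_1$ and $i_s$ change. By (a) and (b), the first sum in
$\Phi_1$ changes by $\lambda_{i_s}-\lambda_{i_1}$. By (b), the toll of $j_\ell$
changes by $\lambda_{i_\ell}-\lambda_{i_{\ell+1}}$. These changes add up to
zero.\qed
\end{proof}

\end{document}
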